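# Lower Bounds and Optimal Sampling Algorithms for Median Clustering of Polygonal Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Fréchet distance computations are needed to select a $(2+\varepsilon)$-approximate median from an arbitrarily large set of polygonal curves. Meintrup, Munteanu and Rohde use $O(\varepsilon^{-3}\log(1/\varepsilon))$. They compare sampled candidates with sampled witnesses and return the candidate with the smallest sum of distances. We show that this rule needs $\Omega(\varepsilon^{-3})$ computations. For the best rule on a table of candidates and witnesses, the answer is $\Theta(\varepsilon^{-3/2})$. For unrestricted algorithms it is $\Theta(\varepsilon^{-1})$, and this is attained with all pairs chosen in advance. For failure probability $\delta$, the optimal expected number is $\Theta(\varepsilon^{-1}\log(1/\delta))$. The algorithms work in every metric space.

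## 1 Introduction

Large collections of time-series are often summarized by one representative member. When the series are viewed as polygonal curves, a natural choice is the discrete 1-median, the input curve with the smallest total Fréchet distance to the others. One distance computation takes time roughly quadratic in the number of vertices (Alt and Godau, 1995), so the number of these computations governs the cost of finding it.

Meintrup et al. (2019, Theorem 11) showed that this number need not depend on the number $n$ of curves. They sample $O(\varepsilon^{-1}\log(1/\delta))$ candidates $S$ and $O(\varepsilon^{-2}\log(|S|/\delta))$ witnesses $W$, and return the candidate with the smallest total distance to $W$. The result is a $(2+\varepsilon)$-approximation with probability $1-\delta$. We ask how far this can be improved.

Both sample sizes look unavoidable. Acceptable curves may form only an $\varepsilon$-fraction of the input, and comparing two averages to within $\varepsilon$ takes $\varepsilon^{-2}$ samples. Theorem 6 confirms this for the smallest-sum rule.

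Other rules can do much better, because noise and cost are linked. A curve whose cost exceeds twice the optimum can give noisy comparisons only if it is farther from the median than the average curve. Such curves must be balanced by curves that are closer than average, and these win by a margin that pays for the noise. As a result, a constant number of distance computations per candidate suffices on average.

**Our contributions** For failure probability $1/10$ and budgets independent of $n$,

1) we show that the smallest-sum rule needs $\Omega(\varepsilon^{-3})$ computations, so its known analysis is tight up to a logarithm (Theorem 6),

2) we show that the best rule on a table $S\times W$ needs $\Theta(\varepsilon^{-3/2})$, with sides $\Theta(\varepsilon^{-1})$ and $\Theta(\varepsilon^{-1/2})$ (Theorems 5 and 11),

3) we show that every algorithm needs $\Omega(\varepsilon^{-1})$, and match this non-adaptively, so that all distances can be computed in one parallel batch (Theorems 4 and 10).

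For general $\delta$ we obtain the tight bound $\Theta(\varepsilon^{-1}\log(1/\delta))$ on the expected number (Theorems 4 and 9).

### 1.1 Related work

**Medians in metric spaces** Indyk (1999) finds a $(1+\varepsilon)$-approximation with $O(n/\varepsilon^2)$ distance computations. Chang (2017) gives a Las Vegas $(2+\varepsilon)$-approximation in expected time $O(n/\varepsilon^2)$. Deterministic constant-factor algorithms need superlinearly many computations (Chang, 2018). Chang (2019) uses sampled candidates and witnesses to get a $(1+\varepsilon)$-approximation in ultrametrics, also with a cubic dependence on $1/\varepsilon$. To our knowledge, no subcubic bound independent of $n$ was known for ratio $2+\varepsilon$ in general metrics or for curves.

**Uniform sampling** Czumaj and Sohler (2007) and Huang et al. (2023) study when a solution for a sample is also good for the input. Carmel et al. (2026) show that weak coresets for the 1-median require $\Omega(\varepsilon^{-2})$ queries. That bound concerns ratios close to one, and our results show that it does not carry over to ratio $2+\varepsilon$.

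**Bandits and selection** Bagaria et al. (2018) and Baharav and Tse (2019) treat the discrete median as a bandit problem with $n$ arms. We borrow four ideas from bandits and statistics. The analysis of greedy sampling through a random walk that never crosses a level follows Bayati et al. (2020). Penalizing the spread of a sample follows Maurer and Pontil (2009). Testing fresh candidates until one is accepted is standard, cf. Gong and Sellke (2023). Bounding false positives by observed negatives is inspired by Barber and Candès (2015).

## 2 Median Clustering from Distance Computations

We start with the model. All proofs are deferred to Appendix A. For curves $\tau,\sigma$ we write
$$d(\tau,\sigma)=\inf_h\max_{t\in[0,1]}\|\tau(t)-\sigma(h(t))\|$$
for the Fréchet distance, where $h$ ranges over the increasing homeomorphisms of $[0,1]$. Unless stated otherwise, samples are independent and uniform from the input, and $\mathbb E$ refers to such samples. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

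**Definition 1 (approximate median).** Let $T$ be a set of $n$ curves and $f(x)=\frac1n\sum_{y\in T}d(x,y)$. A curve $x\in T$ is an *$\alpha$-approximate median* if $f(x)\le\alpha\min_{c\in T}f(c)$.

**Definition 2 (algorithms).** An *$(\varepsilon,\delta)$-algorithm* addresses the curves by index and learns about them only by computing distances between input curves. On every input it returns a $(2+\varepsilon)$-approximate median with probability at least $1-\delta$.

- It is *non-adaptive* if it chooses all pairs before seeing any distance.
- It is a *table algorithm* if, in addition, these pairs form a product $S\times W$. The two sets may overlap, and any curve may be returned.
- The *smallest-sum rule* samples $S$ and $W$ independently and returns an $x\in S$ minimizing $\sum_{y\in W}d(x,y)$.

All budgets, including $|S|$ and $|W|$, depend on $\varepsilon$ and $\delta$ only.

The following fact is known, cf. Driemel and Silvestri (2017). It lets us describe hard inputs as metric spaces.

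**Lemma 3.** Every $n$-point metric space is isometric to a set of curves on the real line with $2n$ vertices each.

Our hard inputs thus have $\Theta(n)$ vertices per curve, which is within the regime of Meintrup et al. We make no claim about algorithms that inspect coordinates.

## 3 Lower Bounds for Sampling Schemes

Throughout this section, $0<\varepsilon\le1/25$. The first bound holds because acceptable curves can be rare.

**Theorem 4.** For $\delta\le1/3$, every $(\varepsilon,\delta)$-algorithm makes $\Omega(\varepsilon^{-1}\log(1/\delta))$ distance computations in expectation on some input.

A table has a further weakness: it never compares two rare classes of curves unless its shorter side meets one of them. We construct two inputs that differ only in such comparisons and in the distances to one hidden curve. Apart from that curve, no answer is correct for both.

**Theorem 5.** Every $(\varepsilon,1/3)$ table algorithm satisfies
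$$\min\{|S|,|W|\}\ge\frac1{15\sqrt\varepsilon}\qquad\text{and}\qquad\max\{|S|,|W|\}=\Omega(1/\varepsilon).$$
Hence it makes $\Omega(\varepsilon^{-3/2})$ distance computations.

The smallest-sum rule is also misled by a single noisy candidate.

**Theorem 6.** If the smallest-sum rule is an $(\varepsilon,1/10)$-algorithm, then $|S|\ge1/\varepsilon$ and $|W|\ge(22\varepsilon)^{-2}$.

## 4 Optimal Sampling Algorithms

Let $0<\varepsilon\le1$ and let $c$ be an optimal median. The case $f(c)=0$ is trivial, so in the analysis we scale to $f(c)=1$. The algorithms do not know this scale. The proofs never use $c\in T$, so the guarantees also hold against a center curve of any complexity.

Put $r_x=d(x,c)$, so that $\mathbb E r_x=1$. We measure the slack in the triangle inequality by
$$g(x,y)=r_x+r_y-d(x,y),\qquad G(x)=\mathbb E_y\,g(x,y),\qquad \bar G=\mathbb E_x\,G(x).$$
Then
$$0\le g(x,y)\le2\min\{r_x,r_y\},\qquad G(x)\le2,\qquad f(x)=1+r_x-G(x).\tag{1}$$
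Given a *reference* curve $u$, the *reading* of a candidate $x$ at a witness $y$ is $Z(x,y)=d(x,y)-d(u,y)$.

**Adaptive sampling** Let $\Phi_\kappa(z,z')=(z+z')/2+\kappa|z-z'|$. A *score* of $x$ is $\Phi_{1/4}(Z(x,y),Z(x,y'))$ for two fresh witnesses. With probability $1/2$, the procedure GREEDY returns a random curve. Otherwise it does the following.

1. Sample $u$ and $N=\lceil12/\varepsilon\rceil$ candidates, and take one score of each candidate.
2. For $40N$ rounds, choose a candidate with the smallest average score and take another score of it.
3. Return the candidate chosen in a uniformly random round.

Let $A(x)=\mathbb E|g(x,y)-g(x,y')|$. Call $x$ *strong* if $f(x)+A(x)/4+\bar G/4\le2+\varepsilon$.

**Lemma 7.** GREEDY returns a strong curve with probability at least $1/200$.

A strong curve has enough slack to serve as a benchmark in a cheap test.

**Lemma 8.** There is an absolute constant $\beta>0$ such that, for $\varepsilon\le1/5$, some randomized test with $O(1/\varepsilon)$ distance computations has the following properties. Every curve $z$ with $f(z)>2+10\varepsilon$ passes with probability at most $4\beta$. A curve drawn by GREEDY passes with overall probability at least $16\beta$.

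**Theorem 9.** For every $\delta\le1/3$ there is an $(\varepsilon,\delta)$-algorithm that makes $O(\varepsilon^{-1}\log(1/\delta))$ distance computations in expectation, and never more than $O(\varepsilon^{-1}\log^2(1/\delta))$.

**Non-adaptive sampling** Without adaptivity we cannot return to a promising candidate. Instead, we give a few candidates many witnesses and many candidates a few witnesses. The latter cannot be verified one by one, but they can be verified as a group.

Let $\eta=\delta/20$. The parameters $J$, $K$ and $H\ge J$ depend only on $\eta$, while $w$ and $N$ are $O_\eta(1/\varepsilon)$.

1. Sample *heavy* curves $u=x_0,x_1,\dots,x_H$ and $w$ common witnesses. Let $x^*$ be a heavy curve with the smallest average reading, and let $t^*$ be that average. Put $\Delta=\max_jd(u,x_j)$.
2. Sample fresh witnesses $y_1,\dots,y_J$ and put $t=\min\{t^*,Z(x_1,y_1),\dots,Z(x_J,y_J)\}$.
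3. Run $N$ independent trials. A trial samples a candidate $x$ and $K+1$ fresh witnesses. The candidate *survives* if $d(x,u)\le3\Delta$ and its first $K$ readings are smaller than $t$. If it survives, let $D$ be $t$ minus its last reading. Otherwise let $D=0$.
4. If $\sum D^-+4\Delta/\eta<\eta\sum D^+$, choose a trial with probability proportional to $D^+$ and return its candidate. Otherwise return $x^*$.

**Theorem 10.** For every fixed $\delta\in(0,1)$ and suitable parameters, this is a non-adaptive $(\varepsilon,\delta)$-algorithm with $O(1/\varepsilon)$ distance computations.

**Sampling within a table** To fit into a table, the trials draw their candidates from a pool of $O(\varepsilon^{-1/2})$ curves. If the useful curves are too rare to appear in the pool, their margin is so large that $O(\varepsilon^{-1/2})$ common witnesses detect it.

**Theorem 11.** For every fixed $\delta\in(0,1)$ there is an $(\varepsilon,\delta)$ table algorithm with $|S|=O(\varepsilon^{-1})$ and $|W|=O(\varepsilon^{-1/2})$.

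Thus, with $k$ witnesses and failure probability $1/10$, the best achievable ratio is $2+\Theta(k^{-2})$. The smallest-sum rule achieves only $2+\Omega(k^{-1/2})$. The constants in Theorems 9–11 are large and we have not optimized them. In Theorems 10 and 11 they are polynomial in $1/\delta$.

## References

Alt, H. and Godau, M. (1995). Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.* 5.

Bagaria, V., Kamath, G., Ntranos, V., Zhang, M. and Tse, D. (2018). Medoids in almost-linear time via multi-armed bandits. *AISTATS*.

Baharav, T. and Tse, D. (2019). Ultra fast medoid identification via correlated sequential halving. *NeurIPS*.

Barber, R. F. and Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Bayati, M., Hamidi, N., Johari, R. and Khosravi, K. (2020). Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*.

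Carmel, A., Krauthgamer, R. and Petruschka, N. (2026). Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348.

Chang, C.-L. (2017). A Las Vegas approximation algorithm for metric 1-median selection. arXiv:1702.03106.

Chang, C.-L. (2018). Metric 1-median selection: Query complexity vs. approximation ratio. *ACM Trans. Comput. Theory* 9.

Chang, C.-L. (2019). On ultrametric 1-median selection. arXiv:1909.02400.

Czumaj, A. and Sohler, C. (2007). Sublinear-time approximation algorithms for clustering via random sampling. *Random Struct. Algorithms* 30.

Driemel, A. and Silvestri, F. (2017). Locality-sensitive hashing of curves. *SoCG*.

Gong, X.-Y. and Sellke, M. (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Huang, L., Jiang, S. H.-C. and Lou, J. (2023). The power of uniform sampling for $k$-median. arXiv:2302.11339.

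Indyk, P. (1999). Sublinear time algorithms for metric space problems. *STOC*.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Meintrup, S., Munteanu, A. and Rohde, D. (2019). Random projections and sampling algorithms for clustering of high-dimensional polygonal curves. *NeurIPS*; arXiv:1907.06969.

## A Omitted material

**Proof of Lemma 3.** Map each point to the vector $p$ of its distances to all $n$ points. This is an isometry into $\ell_\infty^n$. Let $B$ be twice the diameter, and let $\tau_p$ have the vertices
$$2B+p_1,\ B,\ 4B+p_2,\ 3B,\ \dots,\ 2nB+p_n,\ (2n-1)B.$$
Matching corresponding edges linearly gives $d(\tau_p,\tau_q)\le\|p-q\|_\infty$.

Conversely, assume by symmetry that $p_i-q_i=\|p-q\|_\infty$, and suppose that some matching has smaller cost. It matches the $i$-th peak of $\tau_p$ to a point higher than the $i$-th peak of $\tau_q$. That point lies after the $i$-th valley of $\tau_q$, and from there on $\tau_q$ stays at height at least $2iB$. But $\tau_p$ must still visit $(2i-1)B$. The cost is therefore at least $B$, a contradiction. ∎

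In the next three proofs, each index receives an independent random class. We fix the budget, let $n\to\infty$, and suppress $o(1)$ terms in costs and probabilities. A *star with lengths $\lambda_x$* is the metric $d(x,y)=\lambda_x+\lambda_y$ for $x\ne y$.

**Proof of Theorem 4.** Consider a star in which each point has length $1/n$ with probability $\varepsilon$, and length $1$ otherwise. Short points cost $1-\varepsilon$. Long points cost $2-\varepsilon>(2+\varepsilon)(1-\varepsilon)$, so they are wrong answers.

Suppose the expected number of computations is at most $q$ on every input. Run the algorithm on the metric with all distances equal to $2$. With probability at least $2/3$ it stops within $3q$ computations. These involve at most $6q+1$ points, including the output. If all of them are long in the star, the run on the star is identical and fails. Hence
$$\delta\ge\tfrac23(1-\varepsilon)^{6q+1},$$
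which gives $6q+1\ge\ln(2/(3\delta))/(2\varepsilon)$. The right-hand side exceeds $8$, and the claim follows. ∎

**Proof of Theorem 5.** The preceding star gives $(1-\varepsilon)^{|S|+|W|+1}\le1/3$, which proves the second bound.

For the first, put $\mu=\sqrt\varepsilon\le1/5$. Use classes $P$, $X$ and $O$ with probabilities $\mu$, $4\mu$ and $1-5\mu$, and place one hub $c$ at a random index.

The first input is the star with length $0$ at $c$, length $1-\mu$ on $P$, and length $1$ on $X\cup O$. Here $f(c)=1-\mu^2$. Points of $X\cup O$ cost $2-\mu^2>(2+\varepsilon)f(c)$, so every correct answer lies in $P\cup\{c\}$.

The second input adds $1$ to all distances between $P$ and $X\cup\{c\}$. To check that it is a metric, note that distances between points other than $c$ lie in $[2-2\mu,3-\mu]$, and $3-\mu\le2(2-2\mu)$. Distinct such points also satisfy
$$|d(x,c)-d(y,c)|\le1\le d(x,y)\le d(x,c)+d(y,c).$$
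Now $f(c)\le1+\mu$, while points of $P$ cost
$$(1-\mu)+(1-\mu^2)+4\mu>(2+\mu^2)(1+\mu).$$
So no point of $P$ is a correct answer.

By symmetry assume $|W|\le|S|$. Couple the two inputs by using the same classes and coins. With probability at least $1-5\mu|W|$, the set $W$ misses $P\cup X$ and the hub is neither sampled nor returned. Then the two tables agree, and the common output is wrong for at least one input. Thus $1-5\mu|W|\le2/3$. ∎

**Proof of Theorem 6.** The star from Theorem 4 gives $(1-\varepsilon)^{|S|}\le1/10$. Hence $|S|\ge1/\varepsilon$, and $S$ meets any class of probability $\varepsilon$ with probability at least $9/10$.

Take one hub $c$ and classes $P,Y_1,Y_3$ with probabilities $\varepsilon$, $(1-5\varepsilon)/2$ and $(1+3\varepsilon)/2$. The distance between $P$ and $Y_i$ is $i$. The hub has distance $1$ to $Y_1\cup Y_3$, and all other distances are $2$. No pair at distance $3$ has a common neighbor at distance $1$, so this is a metric. We have $f(c)=1+\varepsilon$, and points of $P$ cost $2+4\varepsilon>(2+\varepsilon)f(c)$.

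A candidate outside $P$ has sum $2|W|$. A candidate in $P$ has sum $2|W|+\sum_j\xi_j$, where the $\xi_j\in\{-1,0,1\}$ are independent with probabilities $((1-5\varepsilon)/2,\ \varepsilon,\ (1+3\varepsilon)/2)$.

Under the symmetric law $((1-\varepsilon)/2,\ \varepsilon,\ (1-\varepsilon)/2)$, the sum $\sum_j\xi_j$ vanishes with probability at most $1/2$. It is therefore negative with probability at least $1/4$. The Kullback–Leibler divergence from the true law to the symmetric one is at most their $\chi^2$-divergence, which is $16\varepsilon^2/(1-\varepsilon)\le18\varepsilon^2$. By Pinsker's inequality, the rule fails with probability at least
$$\tfrac9{10}\left(\tfrac14-3\varepsilon\sqrt{|W|}\right).$$
This is at most $1/10$ only if $\sqrt{|W|}\ge5/(108\varepsilon)>1/(22\varepsilon)$. ∎

In the remaining proofs we add $r_u$ to all readings and thresholds. This changes no decision, and it gives
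$$Z(x,y)=r_x-g(x,y)+g(u,y),\qquad|Z(x,y)-r_u|\le d(x,u).\tag{2}$$

**Proof of Lemma 7.** We first recall a fact about random walks. If $S_k$ has bounded i.i.d. steps that are at least $-B$ and have mean $-\gamma<0$, then
$$\Pr[S_k<0\text{ for all }k\ge1]\ge\gamma/B.\tag{3}$$
Indeed, let $\pi_k=\Pr[S_1,\dots,S_k<0]$. By time reversal, $\pi_k$ is the probability of a new strict minimum at time $k$. Each new minimum lowers the previous one by at most $B$, so $\gamma k\le B\sum_{j\le k}\pi_j$. Since $\pi_k$ is non-increasing, (3) follows.

For a score $V$ of $x$ with witnesses $y,y'$, define
$$U=\Phi_{1/4}(r_x-g(x,y),\ r_x-g(x,y')).$$
The function $\Phi_{1/4}$ is monotone, commutes with common shifts, and lies between its arguments. Therefore
$$-r_x\le U\le r_x,\qquad U\le V\le U+g(u,y)+g(u,y').$$
Let $s(x)=\mathbb E[U\mid x]=r_x-G(x)+A(x)/4$. Put $\theta=1-\bar G/2$ and $b=\varepsilon+\bar G/4$. Since $A(x)\le2G(x)$, we have $\mathbb Es(x)\le\theta$. Moreover, $x$ is strong exactly when $s(x)\le\theta+b$.

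If at least $1/100$ of the curves are strong, the random curve suffices. Assume otherwise. As $\mathbb E(\theta+b-s(x))^+\ge b$, we get
$$\mathbb E(\theta-32b-s(x))^+\ge b-33b/100\ge2b/3.$$
Give each candidate an infinite sequence of scores, and call it *persistent* if all its running averages are below $\theta$.

With probability at least $3/4$ we have $G(u)\le4\bar G\le16b$. Fix such a $u$. Then $\mathbb E[V\mid x]\le s(x)+32b$. If $s(x)\le\theta$, then $r_x\le3$ by (1), so $V-\theta\ge-4$. By (3), a random candidate is persistent with probability at least $b/6\ge\varepsilon/6$. Thus a persistent candidate exists except with probability $e^{-2}$.

Now let $x$ be a candidate that is not strong. Let $\tau_x$ be the first time at which its partial sum of $U-\theta$ is positive. If a persistent candidate exists, $x$ is chosen in at most $\tau_x-1$ rounds. The steps $U-\theta$ have mean $m=s(x)-\theta>b$ and are at most $r_x-\theta\le m+G(x)$. Wald's identity, applied to $\min\{\tau_x,k\}$ with $k\to\infty$, gives $m\,\mathbb E\tau_x\le m+G(x)$. Hence $\mathbb E\tau_x-1\le G(x)/b$.

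The expected sum of $\tau_x-1$ over the candidates that are not strong is therefore at most $N\bar G/b\le4N$. Steps 1–3 fail with probability at most $1/4+e^{-2}+1/10<1/2$. ∎

**Proof of Lemma 8.** Choose a constant $M$ with $(199/200)^M\le\beta:=1/(16(M+1))$. Put $\kappa=\beta/16$ and $w=\lceil1/(2\kappa\beta\varepsilon)\rceil$.

To test $z$, draw $x_1,\dots,x_M$ by independent runs of GREEDY. Sample a fresh reference $u$ and $w$ pairs of witnesses. For each of the $M+1$ curves, average $\Phi_\kappa(Z(\cdot,y),Z(\cdot,y'))$ over these pairs. The curve $z$ passes if no other average is smaller than its own. If $z$ is also drawn by GREEDY, symmetry shows that it passes with probability at least $1/(M+1)=16\beta$.

Now fix $z$. Define $U$ as before, with $\Phi_\kappa$ in place of $\Phi_{1/4}$, and let $\bar U(x)$ be its average over the pairs. Its mean is $f(x)-1+\kappa A(x)$. By the Efron–Stein inequality,
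$$\operatorname{Var}U\le\mathbb E(g(x,y)-g(x,y'))^2\le2r_xA(x).$$
By Chebyshev's inequality, with probability at least $1-\beta$,
$$|\bar U(x)-\mathbb E\bar U(x)|\le\sqrt{2r_xA(x)/(\beta w)}\le\kappa A(x)+\varepsilon r_x.\tag{4}$$
Except with probability $4\beta$, all of the following hold:

- some $x_j$ is strong, and we call the first such curve $x$;
- (4) holds for $x$ and for $z$;
- the average $\Gamma$ of $g(u,y)+g(u,y')$ is at most $2\bar G/\beta$.

By (2), each computed average differs from $\bar U+\Gamma/2$ by at most $\kappa\Gamma$. If $z$ passes, then $\bar U(z)\le\bar U(x)+\bar G/4$, and so
$$f(z)-\varepsilon r_z\le f(x)+2\kappa A(x)+\bar G/4+\varepsilon r_x\le2+\varepsilon+\varepsilon r_x.$$
By (1), $r_x\le4$ and $r_z\le f(z)+1$. Hence $f(z)\le(2+6\varepsilon)/(1-\varepsilon)\le2+10\varepsilon$. ∎

**Proof of Theorem 9.** Use GREEDY and Lemma 8 with $\varepsilon/10$ in place of $\varepsilon$. In stage $i=1,2,\dots$, draw $z$ by GREEDY and test it $\lceil(\ln(1/\delta)+i)/(8\beta^2)\rceil$ times. Return $z$ if it passes at least a $6\beta$-fraction of the tests.

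By Hoeffding's inequality, stage $i$ returns a wrong answer with probability at most $\delta e^{-i}$. These probabilities sum to less than $0.6\delta$.

With probability at least $8\beta$, the drawn curve has passing probability at least $8\beta$. By Hoeffding's inequality again, every stage stops with probability at least $4\beta$. This gives the bound on the expectation. Aborting after $O(\log(1/\delta))$ stages adds at most $0.4\delta$ to the failure probability and gives the worst-case bound. ∎

**Proof of Theorem 10.** All pairs can be sampled in advance, and there are $O(Hw+KN)$ of them. Put
$$\rho=1+\varepsilon,\qquad e_x=(r_x-\rho)^+,\qquad a=\mathbb E(\rho-r_x)^+=\varepsilon+\mathbb Ee_x.$$
Then $\varepsilon\le a\le\rho\le2$. Call $x$ *good* if $f(x)\le2+\varepsilon$, and *bad* otherwise. By (1) and (2),
$$x\text{ is good}\iff r_x-G(x)\le\rho\iff\mathbb E_yZ(x,y)\le\rho+G(u).\tag{5}$$
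We choose the parameters in the order $J,K,H,w,N$.

*Steps 1 and 2.* Let $\hat G(x)$ be the average of $g(x,\cdot)$ over the $w$ witnesses, and put $\gamma=\eta/(8(H+2))$. Except with probability $8\eta$, the following hold.

- (a) $e_u\le a/\eta$.
- (b) $|r_{x_j}-\rho|\le2(J+1)a/\eta$ for $0\le j\le J$.
- (c) $e_x\le(H+1)a/\eta$ for every heavy $x$.
- (d) $g(x_j,y_j)\le JG(x_j)/\eta$ for $1\le j\le J$.
- (e) $|\hat G(x)-G(x)|\le\gamma(G(x)+\varepsilon)$ for every heavy $x$.
- (f) At least $3/4$ of the input lies within distance $\Delta$ of $u$.
- (g) Either some heavy curve has $r_x\le\rho-a/4$, or $\Pr_x[r_x\le\rho-a/4]<1/(\eta H)$.
- (h) $\Pr_{x,y}[Z(x,y)<t]\le1/(\eta J)$.

Items (a)–(d) follow from Markov's inequality. Under (c), the heavy radii $r_x$ and $\Delta$ are $O_\eta(1)$. Since $\operatorname{Var}_yg(x,y)\le2r_xG(x)$, item (e) fails for a given $x$ with probability at most $r_x/(2w\gamma^2\varepsilon)$, so $w=O_\eta(1/\varepsilon)$ suffices. Items (f) and (g) fail with probability at most $(3/4)^H$ and $e^{-1/\eta}$, respectively. For (h), given $u$, a fresh reading is smaller than all $J$ readings of Step 2 with probability at most $1/(J+1)$. Now apply Markov's inequality.

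Call the state *settled* if $x^*$ is good and $t^*\le\rho+G(u)$. Note that $x^*$ minimizes $r_x-\hat G(x)$ among the heavy curves, and $t^*=r_{x^*}-\hat G(x^*)+\hat G(u)\le r_u$.

*Case A: $r_{x^*}-\hat G(x^*)\le\rho-a/4$.* A bad heavy curve has $G(x)<e_x$ by (5). By (c) and (e), its estimation error is at most $a/8$, so $r_x-\hat G(x)>\rho-a/8$. Hence $x^*$ is good.

If $u$ is good, then $t^*\le r_u\le\rho+G(u)$. If $u$ is bad, then $t^*\le\rho-a/4+G(u)+a/8$. In both cases the state is settled.

*Case B: $r_x-\hat G(x)>\rho-a/4$ for every heavy $x$.* By (e), every heavy curve has $G(x)\le2e_x+a$. Together with (a), (b) and (d), this gives
$$G(u)\le3a/\eta,\qquad\rho-C_1a\le t\le\rho+a/\eta,\tag{6}$$
where $C_1\ge1$ depends only on $\eta$ and $J$.

The estimation error for $u$ is at most $a/4$, so $f(u)-1\ge\rho-a/2\ge\rho/2$. On the other hand, $d(u,y)-r_y$ is always at most $r_u$, and it is at most $2\Delta-r_u$ when $d(u,y)\le\Delta$. By (f), $f(u)-1\le(3\Delta-r_u)/2$. Therefore $\rho+r_u\le3\Delta$, and
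$$r_x\le\rho\ \Longrightarrow\ d(x,u)\le3\Delta.\tag{7}$$

Consider a trial with candidate $x$, and let $p_x=\Pr_y[Z(x,y)\ge t]$. By (2),
$$\mathbb E[D^-\mid x]\le(1-p_x)^K\left(p_x(r_x-t)^++G(u)\right).$$
If $x$ is bad, then (5) and (6) give $\mathbb E[D\mid x]\le(1-p_x)a/\eta$. Since $p(1-p)^K\le1/K$, the function
$$\ell(x)=\frac{e_x+C_1a}{K}+\frac{4a(1-p_x)}{\eta}$$
bounds $\mathbb E[D^-\mid x]$ for every $x$, and bounds $\mathbb E[D^+\mid x]$ for bad $x$. By (h), choosing first $J$ and then $K$ large enough gives
$$\mathbb E\ell(x)\le\frac{(1+C_1)a}{K}+\frac{4a}{\eta^2J}\le\frac{\eta^2a}{100}.\tag{8}$$

If $r_x\le\rho$, then by (7) and (2),
$$D^+\ge t-\max_yZ(x,y)\ge t-r_x-\sum_yg(u,y),$$
where $y$ ranges over the trial's $K+1$ witnesses. With $C_2=C_1+3(K+1)/\eta$, it follows for every $x$ that
$$\mathbb E[D^+\mid x]\ge v(x):=(\rho-C_2a-r_x)^+.$$
In Case B no heavy curve has $r_x\le\rho-a/4$. By (g), for $H\ge4C_2/\eta$,
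$$\mathbb Ev(x)\ge a-\frac a4-\frac{C_2a}{\eta H}\ge\frac a2.\tag{9}$$

*Steps 3 and 4.* For later use, let the trial candidates be i.i.d. from an arbitrary distribution $\nu$. We claim that these steps fail with probability at most $6\eta$ in two situations: when the state is settled, and when the estimates of Case B hold together with
$$\mathbb E_\nu\ell\le\eta a/100,\qquad\mathbb E_\nu v\ge a/8.\tag{10}$$

Since $|t-r_u|\le3\Delta$, we have $|D|\le6\Delta$. By Chebyshev's inequality, a sum $X$ of i.i.d. variables in $[0,6\Delta]$ satisfies
$$|X-\mathbb EX|\le\sqrt{6\Delta\,\mathbb EX/\eta}\le\tfrac12\mathbb EX+3\Delta/\eta\tag{11}$$
with probability at least $1-\eta$. Assume (11) for $X^+=\sum D^+$, for $X^-=\sum D^-$, and for the part $X^{\rm bad}$ of $X^+$ contributed by bad candidates.

Suppose the state is settled. Then returning $x^*$ is correct. Given $x$, the last reading is independent of survival, so (5) gives $\mathbb E[D\mid x]\le0$ for bad $x$. Hence $\mathbb EX^{\rm bad}\le\mathbb EX^-$, and (11) yields
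$$X^{\rm bad}\le3(X^-+4\Delta/\eta).$$
If the condition in Step 4 holds, a bad curve is therefore chosen with probability at most $3\eta$.

Suppose instead that (10) holds. Since $\Delta=O_\eta(1)$ and $a\ge\varepsilon$, some $N=O_\eta(1/\varepsilon)$ ensures $\Delta/\eta\le\eta Na/700$. By (11), $X^+\ge Na/20$, while both $X^-+4\Delta/\eta$ and $X^{\rm bad}$ are at most $\eta Na/40$. So the condition in Step 4 holds, and a bad curve is chosen with probability at most $\eta$. This proves the claim.

For uniform $\nu$, (8) and (9) imply (10). The total failure probability is at most $14\eta\le\delta$. ∎

**Proof of Theorem 11.** We keep the notation of the preceding proof and make two changes to the algorithm. They use parameters $k,k'=O_\eta(\varepsilon^{-1/2})$.

First, after Step 1, sample $N'=\lceil8/(\eta\varepsilon)\rceil$ curves, called *rows*, and two groups $W_1,W_2$ of $k$ witnesses each. Among the rows within distance $3\Delta$ of $u$, let $z$ minimize the largest reading on $W_1$, and call that reading $M$. Put
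$$t'=M+\frac2k\sum_{y\in W_2}(Z(z,y)-M)^++\frac{6\Delta}{\eta k}.$$
If there is no such row, put $t'=\infty$. If $t'<t^*$, replace $(x^*,t^*)$ by $(z,t')$. This preserves $|t-r_u|\le3\Delta$.

Second, sample a pool of $k'$ curves, and draw the trial candidates from the uniform distribution $\nu$ on the pool.

Let $W$ consist of the heavy curves, $W_1$, $W_2$ and the pool. Let $S$ consist of all sampled curves. Every required pair lies in $S\times W$, and both sets have the claimed sizes.

*The replacement is safe.* Let $\lambda=\mathbb E_y(Z(z,y)-M)^+$. By (11), except with probability $\eta$,
$$\mathbb E_yZ(z,y)\le M+\lambda\le t'\le M+3\lambda+\frac{12\Delta}{\eta k}.\tag{12}$$
By (5), a settled state remains settled. In Case B, if $t'\le\rho-a/4$, the replacement takes place and settles the state. If $t'>\rho-a/4$, then $t^*$ stays above $\rho-a/4$ and all estimates of Case B remain valid.

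It remains to treat Case B. Put $b=C_3a/\sqrt\varepsilon$, where the constant $C_3\ge1$ is chosen after $k$. Call $x$ *deep* if $r_x\le\rho-4b$.

*At least an $\varepsilon/8$-fraction of the input is deep.* Except with probability $\eta$, some row is deep, and it is eligible by (7). Except with probability $\eta$,
$$\sum_{y\in W_1}g(u,y)\le3ka/\eta^2\le2b,$$
provided $C_3$ is large enough. Then (2) gives $M\le\rho-2b$.

For a row $x$, let $q_x$ be the probability that a fresh reading exceeds its largest reading on $W_1$. For every $q\in[0,1]$ we have $\Pr[q_x>q]\le(1-q)^k$. Hence the probability that some row violates
$$q_x\le1/12\qquad\text{or}\qquad q_xe_x\le b/6$$
is at most
$$N'\left(e^{-k/12}+\frac{6\,\mathbb Ee_x}{kb}\right)\le N'\left(\frac{288}{k^2}+\frac{6\sqrt\varepsilon}{k}\right).$$
This is at most $\eta$ for a suitable $k=\Theta_\eta(\varepsilon^{-1/2})$ that does not depend on $C_3$. When there is no violation, (2) gives
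$$\lambda\le q_z(e_z+\rho-M)+G(u)\le(\rho-M)/6+G(u).$$
By (12) and (6),
$$t'\le\rho-b+\frac{9a}{\eta}+\frac{12\Delta}{\eta k}.$$
Since $b\ge C_3\max\{a,\sqrt\varepsilon\}$ and $\Delta=O_\eta(1)$, this is at most $\rho-a/4$ for large $C_3$. The state becomes settled.

*Less than an $\varepsilon/8$-fraction is deep.* We may assume $t'>\rho-a/4$. Deep curves contribute at most $\rho\varepsilon/8\le a/4$ to $\mathbb Ev$. Set $v$ to zero on them. The resulting function takes values in $[0,4b]$, and by (9) its mean is at least $a/4$.

By Chebyshev's inequality, its average over the pool is below $a/8$ with probability at most $64b/(k'a)$. This is at most $\eta$ for $k'=\lceil64C_3/(\eta\sqrt\varepsilon)\rceil$. By (8) and Markov's inequality, $\mathbb E_\nu\ell\le\eta a/100$ except with probability $\eta$. Thus (10) holds.

In all cases the claim about Steps 3 and 4 applies. The two changes add at most $6\eta$ to the failure probability, for a total of at most $20\eta=\delta$. ∎
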